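\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithmic,algorithm}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\QED}{\hfill\ensuremath{\square}\medskip}
\newcommand{\fan}{\operatorname{fan}}
\newcommand{\Adj}{\operatorname{Adj}}

\title{Approximability of Generalized Feedback Vertex Sets\\ in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-generalized feedback vertex set (FVS) is a set of nodes whose removal leaves a strongly $k$-separable graph, one in which no two nodes are joined by $k+1$ internally disjoint paths. Soh and Tatikonda introduced these sets and found those of size $\ell$ in a $p$-dimensional Gaussian graphical model in time $O(p^{k+\ell+4})$. We ask how small a generalized FVS can be found in polynomial time. We give a deterministic $O(k^3)$-approximation algorithm whose running time is a polynomial in $p$ independent of $k$ and $\ell$. Conversely, there is an $\epsilon>0$ such that approximation within $k^\epsilon$ is NP-hard for every large fixed $k$, even for well-conditioned models with known covariance. Unless $\mathrm{P}=\mathrm{NP}$, the best ratio is therefore $k^{\Theta(1)}$, whatever the dimension. In graph-theoretic terms, this is a constant-factor approximation for hitting all subdivisions of $k+1$ parallel edges, a deletion problem whose target class excludes no minor once $k\ge3$.
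\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) describes the conditional independences of a normal vector by a graph, the support of its precision matrix \citep{Lau}. Many such graphs become simple once a few nodes are removed. When the remainder is a forest, the removed nodes form a feedback vertex set (FVS), and a small FVS helps with both inference \citep{LCAW} and learning \citep{LW}. A minimum FVS is NP-hard to compute, but one of at most twice the minimum size can be found efficiently \citep{BG,BBF}.

\citet{ST} replaced forests by \emph{strongly $k$-separable} graphs, in which any two nodes are joined by at most $k$ internally disjoint paths. These include all graphs of maximum degree $k$, and for $k=1$ they are the forests. A set whose removal leaves such a graph is a \emph{$k$-generalized FVS}. Their algorithm identifies the generalized FVSs of size $\ell$ by trying every candidate, in time $O(p^{k+\ell+4})$. It is natural to ask whether the generalization keeps the feature that makes the ordinary FVS usable: can a nearly minimum one be found without exhaustive search?

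For $k=2$ this is the diamond hitting set problem, which has a constant-factor approximation \citep{FJP}. Constant factors are known more generally for deletion to minor-closed classes of bounded treewidth \citep{FLMS,GLLMW}. They are also known with node weights for deletion to a given treewidth \citep{Wlo}, and for excluding $k+1$ parallel edges as a \emph{minor} \citep{KLT}. These results do not apply to our problem when $k\ge3$. Every cubic graph is then strongly $k$-separable, so the class contains expanders and excludes no minor. What it excludes is a \emph{topological} minor. For such classes \citet{FLPSZ} give an exact fixed-parameter algorithm, which is polynomial for fixed $k$ and $\ell$ but not when $\ell$ is part of the input. A related line of work studies multi-route cuts, where edges are deleted to lower the connectivity of terminal pairs. There the ratios of \citet{CMVZ} grow with the number of pairs, and the constant ratio of \citet{GSS} for the unit-cost multiway problem violates the connectivity bound by a factor greater than two. To our knowledge, no constant-factor approximation for the $k$-generalized FVS was known for any $k\ge3$.

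We show that the best polynomial-time ratio is $k^{\Theta(1)}$, unless $\mathrm{P}=\mathrm{NP}$. Theorem~\ref{thm:approx} gives an $O(k^3)$-approximation that meets the connectivity bound exactly and runs in time $p^{O(1)}$, with an absolute exponent. Theorem~\ref{thm:hard} shows that a ratio of $k^\epsilon$ is NP-hard to achieve. This separates the two notions of sparsity studied by Soh and Tatikonda, since deletion to maximum degree $k$ can be approximated within $O(\log k)$ \citep{OB}.

Our algorithm follows the broad plan of \citet{FLMS}, which goes back to the FVS algorithms: dispose of simple parts that have a small boundary, then charge nodes in proportion to their degrees. Both steps have to change here. The simple parts can have large treewidth, so we recognize them by their mass in a fractional solution. Degree is also uninformative, since nearly all edges may lie in a harmless expander, so we replace it by the optimum of a flow problem. We borrow several other devices. Splitting a graph into unbreakable parts is standard in cut algorithms \citep{CCHPP}, and growing connected sets with small neighborhoods is used by \citet{JKW}. Uncrossing vertex cuts up to a conflict digraph of small out-degree appears in network design \citep{Nut}. Hardness of the form $k^\epsilon$ was proved for vertex-connectivity multi-route cuts by \citet{CMVZ}. Our reduction must in addition cope with deletable terminals, unit costs, and a constraint on every pair of nodes.

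Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:structure} describes the structure of strongly separable graphs. Section~\ref{sec:peel} builds a generalized FVS greedily and shows that it is large only if many paths converge on every small solution. Section~\ref{sec:approx} turns this into the approximation algorithm. Section~\ref{sec:hard} proves the lower bound, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

Graphs are finite and simple. For $G=(V,E)$ and $Q\subseteq V$, let $N(Q)$ be the set of nodes outside $Q$ with a neighbor in $Q$, and let $N[Q]=Q\cup N(Q)$. A subscript names the graph when needed. For a function $w$ on $V$ we write $w(Q)=\sum_{v\in Q}w(v)$, and $x_+=\max(x,0)$. For all $P,Q\subseteq V$,
\begin{align}
|N(P\cap Q)|+|N(P\cup Q)|&\le |N(P)|+|N(Q)|, \label{eq:sub}\\
|N(P\setminus N[Q])|+|N(Q\setminus N[P])|&\le |N(P)|+|N(Q)|. \label{eq:posi}
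\end{align}
In each case a node counted on the left lies in $N(P)\cup N(Q)$, and a node counted twice lies in $N(P)\cap N(Q)$.

Let $\fan_G(v,A)$ be the largest number of paths from $v$ to $A\setminus\{v\}$ that pairwise share only $v$. By Menger's theorem, some set of $\fan_G(v,A)$ nodes other than $v$ meets every path from $v$ to $A\setminus\{v\}$.

A GGM with covariance $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$ has the graph on $\{1,\dots,p\}$ whose edges are the pairs $u\ne v$ with $\Omega_{uv}\ne0$.

\subsection{Thetas and Generalized FVSs}

Fix $k\ge2$ throughout.

\begin{definition}
A \emph{theta} consists of two distinct nodes, its \emph{poles}, and $k+1$ internally disjoint paths between them. A graph is \emph{strongly $k$-separable} if it contains no theta. A set $X\subseteq V$ is a \emph{$k$-generalized FVS}, or briefly a \emph{solution}, if $G-X$ contains no theta. The minimum size of a solution is $\tau_k(G)$.
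\end{definition}

By Menger's theorem these are the notions of \citet{ST}, with their separator sizes read as upper bounds.

Call a graph \emph{spread} if no two nodes of degree at least three are adjacent. Subgraphs of spread graphs are spread.

\begin{lemma}
\label{lem:subdiv}
Let $G'$ be obtained by subdividing every edge of $G$ once. Then $G'$ is spread, $\tau_k(G')=\tau_k(G)$, and a solution for $G'$ can be converted in polynomial time into a solution for $G$ that is no larger.
\end{lemma}

\noindent\textit{Proof.}
Only original nodes can have degree at least three, and they are pairwise nonadjacent in $G'$. Poles have degree at least $k+1\ge3$, so the thetas of $G'$ are exactly the subdivided thetas of $G$. A solution for $G$ is thus a solution for $G'$. In the other direction, replace each subdividing node in a solution by an end of its edge. \QED

\subsection{Fractional Solutions}

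A \emph{mass function} for $G$ is a function $m:V\to\mathbb{Q}_{\ge0}$ that minimizes $m(V)$ subject to $m(T)\ge11k$ for the node set $T$ of every theta. Every solution $X$ gives a feasible function, so
\begin{equation}
m(V)\le 11k|X|. \label{eq:mass}
\end{equation}
A theta of least mass is found by one minimum-cost flow computation for each pair of nodes. Hence the ellipsoid method computes a mass function in polynomial time. We also use the fact that submodular functions can be minimized in polynomial time. See \citet{GLS} for both tools.

\section{Structure of Strongly $k$-separable Graphs}
\label{sec:structure}

This section divides a strongly separable subgraph into parts in which all but one of the possible poles lie on the light side of a small cut. The decomposition is used only in the analysis. Let $G$ be spread, and let $m$ be any nonnegative function on $V$.

\begin{definition}
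A \emph{piece} is a pair $(U,Z)$ with $Z\subseteq U\subseteq V$ such that $G[U]$ contains no theta, and every $v\in U\setminus Z$ has $m(v)\le1$ and has all its neighbors in $U$. For $W\subseteq U$ put
\[
\partial W=N(W)\cap U,\qquad \mu(W)=|W\cap Z|+m(W\setminus Z).
\]
A \emph{cut} is a partition $(C,S,D)$ of $U$ with $|S|\le k$ and no edge between $C$ and $D$. The piece is \emph{solid} if every cut has $\mu(C)\le3k$ or $\mu(D)\le3k$.
\end{definition}

Both $\partial$ and $\mu$ depend on the piece. We call $\mu(W)$ the weight of $W$. Each node has weight at most one.

\begin{lemma}
\label{lem:split}
For every piece $(U,Z)$ there are solid pieces $(U_i,Z_i)$ with $\bigcup_iU_i=U$ such that
\[
\sum_i|Z_i|\le3\mu(U),\qquad \sum_i|U_i|\le|U|+\mu(U),
\]
and $\fan_{G[U]}(v,Z)\le\sum_{i:\,v\in U_i}\fan_{G[U_i]}(v,Z_i)$ for all $v\in U$.
\end{lemma}

\noindent\textit{Proof.}
If $(U,Z)$ has a cut with $\mu(C),\mu(D)>3k$, replace it by the two smaller pieces
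\[
(C\cup S,\ (Z\cap C)\cup S)\quad\text{and}\quad(D\cup S,\ (Z\cap D)\cup S),
\]
and continue on these until all pieces are solid. Each new piece has weight more than $3k$. A split raises the total weight by at most $2k$ and the total number of nodes by at most $k$. If there are $j\ge1$ splits, then $3k(j+1)<\mu(U)+2kj$. So $kj\le\mu(U)$, which also holds if $j=0$. This gives both displayed bounds.

It suffices to check the last claim for one split. Take a fan from $v$ to $Z$, and stop each path at its first node after $v$ that lies in $Z\cup S$. A shortened path has no inner node in $S$, so it lies in one of the two new pieces. It ends in $(Z\cap C)\cup S$ or $(Z\cap D)\cup S$ accordingly. \QED

\begin{definition}
A \emph{pocket} of a solid piece is a set $P\subseteq U$ with $|\partial P|\le k$ and $\mu(P)\le3k$. If a node $a$ lies in a pocket, fix a pocket $P(a)\ni a$ with $|\partial P(a)|$ minimum and, subject to this, $|P(a)|$ minimum.
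\end{definition}

\begin{lemma}
\label{lem:pocket}
Let $(U,Z)$ be a solid piece.
\begin{enumerate}
\item[(a)] Given two nodes of $U$ of degree at least three in $G$, some pocket $C$ contains one of them while $C\cup\partial C$ misses the other. In particular, at most one such node lies in no pocket. We call that node \emph{exceptional}.
\item[(b)] If $P(a)\cap P(b)\ne\emptyset$, then $a\in P(b)\cup\partial P(b)$ or $b\in P(a)\cup\partial P(a)$.
\item[(c)] Suppose $\mu(U)>10k$. Let $a,b$ be the poles of a theta of $G$, and let $C$ be a pocket with $a\in C$ and $b\notin C\cup\partial C$. Then $P(a)$ meets $Z$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.}
(a) The two nodes are nonadjacent and $G[U]$ has no theta. By Menger's theorem they lie on opposite sides of a cut. One side has weight at most $3k$, and it is the required pocket.

(b) Suppose not. Then $P'=P(a)\setminus N[P(b)]$ contains $a$, and $P''=P(b)\setminus N[P(a)]$ contains $b$. They are proper subsets of $P(a)$ and $P(b)$, so they have weight at most $3k$. The choice of $P(a)$ and $P(b)$ forces $|\partial P'|>|\partial P(a)|$ and $|\partial P''|>|\partial P(b)|$. This contradicts \eqref{eq:posi} in $G[U]$.

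(c) Suppose that $P=P(a)$ misses $Z$. Then $N(P\cap C)=\partial(P\cap C)$. The set $P\cap C$ contains $a$, and $b\notin N[P\cap C]$. Each path of the theta therefore has an inner node in $\partial(P\cap C)$, so
\[
|\partial(P\cap C)|\ge k+1>|\partial C|.
\]
By \eqref{eq:sub} in $G[U]$, we get $|\partial(P\cup C)|<|\partial P|\le k$. Consider the cut formed by $P\cup C$, its boundary, and the rest of $U$. The rest has weight more than $10k-6k-k=3k$. Since the piece is solid, $\mu(P\cup C)\le3k$. So $P\cup C$ is a pocket containing $a$ with a smaller boundary than $P$, a contradiction. \QED

As a first consequence, large fans are scarce in a strongly separable graph.

\begin{lemma}
\label{lem:fans}
If $H$ is spread and strongly $k$-separable, and $A\subseteq V(H)$, then
\[
\sum_{v\in V(H)}\bigl(\fan_H(v,A)-4k\bigr)_+\le(4k+3)|A|.
\]
\end{lemma}

\noindent\textit{Proof.}
Apply Lemma~\ref{lem:split} in $H$, with $m=0$, to the piece $(V(H),A)$, which has weight $|A|$. If $v$ lies in a pocket $P$ of $(U_i,Z_i)$, every path in $H[U_i]$ from $v$ to $Z_i$ ends in $P\cap Z_i$ or meets $\partial P$. Hence $\fan_{H[U_i]}(v,Z_i)\le4k$. This bound also holds for nodes of degree at most two. For the exceptional node the fan is at most $|Z_i|$. So if $v$ lies in $n_v$ pieces,
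\[
\bigl(\fan_H(v,A)-4k\bigr)_+\le4k(n_v-1)+\sum_{i:\ v\text{ exceptional in }U_i}|Z_i|.
\]
Summing over $v$ gives at most $4k|A|+3|A|$. \QED

\section{Peeling a Graph}
\label{sec:peel}

We now construct a solution by repeatedly finding a theta and cutting out a neighborhood of each pole. Let $G$ be spread and let $m$ be a mass function for $G$.

\begin{definition}
A node set $Q$ of an induced subgraph $H$ of $G$ is \emph{cheap in $H$} if $|N_H(Q)|+m(Q)\le10k$.
\end{definition}

A cheap set contains no theta, since a theta has mass at least $11k$. Every connected component of a cheap set is cheap. If $Q$ is cheap in $G$, then $Q\cap V(H)$ is cheap in $H$.

\begin{algorithm}[ht]
\caption{Peeling}
\label{alg:peel}
\begin{algorithmic}
\STATE {\bfseries Input:} Spread graph $G$ and parameter $k$.
\STATE Compute a mass function $m$ for $G$. Set $H=G$, $Y=\emptyset$, $t=0$.
\WHILE{$H$ contains a theta}
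\STATE Increase $t$ by one, and let $a_t,b_t$ be the poles of a theta of $H$.
\FOR{$v\in\{a_t,b_t\}$}
\IF{$v$ lies in a set that is cheap in $H$}
\STATE Let $Q_v\ni v$ be an inclusion-maximal connected cheap set of $H$, and $Y_v=N_H(Q_v)$.
\ELSE
\STATE Let $Q_v=\emptyset$ and $Y_v=\{v\}$.
\ENDIF
\ENDFOR
\STATE Put $R_t=Q_{a_t}\cup Y_{a_t}\cup Q_{b_t}\cup Y_{b_t}$. Add $Y_{a_t}\cup Y_{b_t}$ to $Y$, and delete $R_t$ from $H$.
\ENDWHILE
\STATE Output $Y$ and $A=\{a_1,b_1,\dots,a_t,b_t\}$.
\end{algorithmic}
\end{algorithm}

We call $\{a_i,b_i\}$ a \emph{pair} and $R_i$ its \emph{region}. Each region contains its pair and the regions are disjoint, so $|A|=2t$.

\begin{lemma}
\label{lem:peel}
Algorithm~\ref{alg:peel} runs in polynomial time, and $Y$ is a solution with $|Y|\le20kt$. If $Q$ is cheap in $G$ and meets a pair, then the region of that pair meets $N_G(Q)$.
\end{lemma}

\noindent\textit{Proof.}
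By \eqref{eq:sub}, the function $|N_H(Q)|+m(Q)$ is submodular. We can therefore find a cheap superset of a given set, or decide that there is none. To compute $Q_v$, start with a cheap set containing $v$ and keep the component of $v$. As long as the current set together with one of its neighbors has a cheap superset, pass to the component of $v$ in that superset. This ends after at most $|V|$ enlargements, with a maximal connected cheap set.

Each $Y_v$ has at most $10k$ nodes, so $|Y|\le20kt$. Suppose a theta avoids $Y$. It must meet a region, so consider the first iteration in which it does. The theta lies in the current $H$, meets some $Q_v$, and avoids $N_H(Q_v)$. Being connected, it lies inside the cheap set $Q_v$, which is impossible.

Finally, let $v\in Q$ belong to a pair, and let $H$ be the graph in which that pair was chosen. The component $Q'$ of $v$ in $Q\cap V(H)$ is cheap in $H$, so $Q_v$ is nonempty. The theta at $v$ is not contained in $Q_v$, so $N_H(Q_v)\ne\emptyset$. If the connected set $N_H[Q_v]$ avoided $N_G(Q)$, it would lie in $Q'$. This would contradict the maximality of $Q_v$. \QED

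The next lemma is the main counting step.

\begin{lemma}
\label{lem:count}
For every piece $(U,Z)$ of $G$, at most $24k\,\mu(U)$ pairs meet $U$.
\end{lemma}

\noindent\textit{Proof.}
By Lemma~\ref{lem:split} it is enough to show that at most $8k|Z|$ pairs meet $U$ when the piece is solid. We first show that, for $W\subseteq U$,
\begin{equation}
|\partial W|+\mu(W)\le10k\ \Longrightarrow\ \text{at most $|\partial W|+|W\cap Z|$ pairs meet $W\cup\partial W$}. \label{eq:few}
\end{equation}
Put $Q=W\setminus Z$ and $S=\partial W\cup(W\cap Z)$. Then $N_G(Q)\subseteq S$, so $Q$ is cheap in $G$. By Lemma~\ref{lem:peel}, every pair that meets $Q\cup S=W\cup\partial W$ has a region that meets $S$. The regions are disjoint, and \eqref{eq:few} follows.

If $\mu(U)\le10k$, then \eqref{eq:few} with $W=U$ gives at most $|Z|$ pairs. If $Z=\emptyset$, then $U$ is a union of components of $G$ without thetas, and no pair meets it. So assume $\mu(U)>10k$ and $Z\ne\emptyset$.

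Set aside the pair containing the exceptional node, if there is such a pair. Every other pair that meets $U$ can be written $\{a,b\}$ so that some pocket $C$ has $a\in C$ and $b\notin C\cup\partial C$. If both nodes lie in $U$, this is Lemma~\ref{lem:pocket}(a). If only $a$ does, take any pocket containing $a$. Call $a$ the representative of the pair. By Lemma~\ref{lem:pocket}(c), $P(a)$ meets $Z$.

Fix $z\in Z$, and suppose that $h$ representatives $a$ have $z\in P(a)$. For distinct $a,a'$ among them, draw an arc from $a$ to $a'$ if $a'\in P(a)\cup\partial P(a)$. By Lemma~\ref{lem:pocket}(b), any two are joined by an arc. By \eqref{eq:few}, the set $P(a)\cup\partial P(a)$ meets at most $4k$ pairs, including that of $a$. So $\binom h2\le(4k-1)h$, and $h\le8k-1$. In total, at most $1+(8k-1)|Z|\le8k|Z|$ pairs meet $U$. \QED

\begin{lemma}
\label{lem:paths}
Let $X$ be any solution. Let $\phi$ be the largest number of disjoint paths in $G-X$ from $A\setminus X$ to $N(X)$, where a path may be a single node. Then
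\[
\phi\ge\frac{t}{24k}-12k|X|.
\]
\end{lemma}

\noindent\textit{Proof.}
By Menger's theorem, a set $Z_0\subseteq V\setminus X$ of size $\phi$ meets all such paths. Let $U$ consist of $Z_0$ and all nodes reachable from $A\setminus(X\cup Z_0)$ in $G-X-Z_0$. No node of $U\setminus Z_0$ is adjacent to $X$, so these nodes have all their neighbors in $U$. Also $G[U]$ has no theta, since $U$ misses $X$. With $Z=Z_0\cup\{v\in U:m(v)>1\}$ we obtain a piece $(U,Z)$, and by \eqref{eq:mass},
\[
\mu(U)\le\phi+m(V)\le\phi+11k|X|.
\]
A pair that misses $U$ lies in $X$. Lemma~\ref{lem:count} now gives $t\le|X|+24k(\phi+11k|X|)$, which implies the claim. \QED

\section{Finding Small Generalized FVSs}
\label{sec:approx}

Lemma~\ref{lem:paths} says that if peeling takes many more than $k^2\tau_k(G)$ steps, then many paths from $A$ converge on the nodes of an optimal solution. In this section we use these paths to locate such nodes. They need not be poles.

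\begin{example}
Take many disjoint copies of two nodes joined by $k$ paths of length two. Add a node $x$ adjacent to these two nodes in every copy. Then $\{x\}$ is a solution, although $x$ is not a pole. A solution consisting of poles needs a node from every copy.
\end{example}

Let $A$ be the output of Algorithm~\ref{alg:peel} on a spread graph $G$. A \emph{flow at $v$} is a nonnegative weighting $g_v$ of the paths from $v$ to $A\setminus\{v\}$. Write $|g_v|$ for its total weight. For $u\ne v$, let $g_v(u)$ be the weight of the paths containing $u$, and put $g_v(v)=0$. With $L=528k^2$, consider the linear program
\begin{equation}
\begin{aligned}
\text{maximize}\quad&\sum_{v\in V}\bigl(|g_v|-4k\,y_v\bigr)\\
\text{subject to}\quad&0\le y_v\le1,\quad g_v(u)\le y_v&&\text{for all }u,v\in V,\\
&\sum_{v\in V}g_v(u)\le L&&\text{for all }u\in V.
\end{aligned}
\label{eq:lp}
\end{equation}
Thus each node may open a fractional fan to $A$ at price $4k$, and the fans compete for capacity. Written with flows on arcs, the program has polynomial size. Fix an optimum and put
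\[
w(v)=|g_v|-4k\,y_v.
\]
We have $w(v)\ge0$, because setting $g_v$ and $y_v$ to zero preserves feasibility.

\begin{lemma}
\label{lem:weights}
If $X$ is a solution and $t>1632k^2|X|$, then $w(X)>0$ and $w(V)\le1153k^2\,w(X)$.
\end{lemma}

\noindent\textit{Proof.}
Let $v\notin X$ and $f_v=\fan_{G-X}(v,A\setminus X)$. Some $f_v$ nodes other than $v$ meet all the paths of $g_v$ that avoid $X$. So $|g_v|\le y_vf_v+g_v(X)$, and $w(v)\le(f_v-4k)_+ +g_v(X)$. Summing over $v$ and applying Lemma~\ref{lem:fans} to $G-X$, we get
\begin{equation}
w(V\setminus X)\le(4k+3)\,2t+L|X|\le11kt+L|X|. \label{eq:outside}
\end{equation}

Next, extend each of the $\phi$ paths of Lemma~\ref{lem:paths} by one edge to a node of $X$, and modify the optimum as follows. For $v\notin X$, multiply $g_v$ and $y_v$ by $1-1/L$. For $x\in X$, set $y_x=1$ and replace $g_x$ by unit weights on the paths that were extended to $x$. The paths are disjoint outside $X$, so each node carries at most $(L-1)+1$ units, and the new point is feasible. By optimality,
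\[
(1-1/L)\,w(V\setminus X)+\phi-4k|X|\le w(V\setminus X)+w(X).
\]
Combining this with Lemma~\ref{lem:paths} and \eqref{eq:outside},
\[
w(X)\ge\frac t{24k}-16k|X|-\frac{11kt}{L}-|X|\ge\frac t{48k}-17k|X|>\frac t{96k}.
\]
Since $L|X|<t$, inequality \eqref{eq:outside} gives $w(V\setminus X)\le12kt\le1152k^2w(X)$. \QED

The final algorithm charges nodes at the rates $w$ and deletes a node when its charge reaches one. It need not know when the hypothesis of Lemma~\ref{lem:weights} stops holding, because it records a solution in every round.

\begin{algorithm}[ht]
\caption{Finding a small $k$-generalized FVS}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} Spread graph $G=(V,E)$ and parameter $k$.
\STATE Set $F=\emptyset$, and $c(v)=0$ for all $v\in V$.
\REPEAT
\STATE Run Algorithm~\ref{alg:peel} on $G-F$ to obtain $Y$ and $A$. Record $F\cup Y$.
\STATE Solve \eqref{eq:lp} for $G-F$ and $A$ to obtain $w$. Put $w=0$ on $F$.
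\IF{$w\ne0$}
\STATE Replace $c$ by $c+\delta w$, where $\delta=\min\{(1-c(v))/w(v):w(v)>0\}$.
\STATE Set $F=\{v:c(v)=1\}$.
\ENDIF
\UNTIL{$w=0$}
\STATE Output a smallest recorded set.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:approx}
Given a graph $G$ on $p$ nodes and $2\le k\le p$, a $k$-generalized FVS of size at most $34000\,k^3\,\tau_k(G)$ can be found deterministically in time $p^{O(1)}$. The constants in the running time are absolute.
\end{theorem}

\noindent\textit{Proof.}
By Lemma~\ref{lem:subdiv} we may assume that $G$ is spread. Run Algorithm~\ref{alg:main}. Every recorded set is a solution, by Lemma~\ref{lem:peel}.

Each round but the last enlarges $F$, so there are at most $|V|+1$ rounds. The linear programs do not involve $c$. After scaling $w$ to be integral, each round multiplies the common denominator of $c$ by a single entry of $w$. Hence all numbers have polynomial length, and the running time is polynomial.

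Let $X$ be a solution of size $\tau=\tau_k(G)$. In every round $X\setminus F$ is a solution for $G-F$. Suppose that Algorithm~\ref{alg:peel} finds $t>1632k^2\tau$ pairs in some round. Then by Lemma~\ref{lem:weights} that round is not the last, and $c(V)$ rises by at most $1153k^2$ times the rise in $c(X)$. So there is a first round with $t\le1632k^2\tau$, and at its start
\[
|F|\le c(V)\le1153k^2c(X)\le1153k^2\tau.
\]
The set recorded in that round has size at most $1153k^2\tau+20k\cdot1632k^2\tau\le34000k^3\tau$. \QED

\begin{corollary}
\label{cor:ggm}
Given the rational covariance matrix $\Sigma$ of a GGM and integers $k\ge2$ and $\ell$, one can do one of the following in time polynomial in the input length: report correctly that the GGM has no $k$-generalized FVS of size $\ell$, or output a $k$-generalized FVS $F$ with $|F|\le34000k^3\ell$ together with the graph outside $F$.
\end{corollary}

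\noindent\textit{Proof.}
Read the graph from $\Sigma^{-1}$ and apply Theorem~\ref{thm:approx}. (If $k>p$, take $F=\emptyset$.) If the output has more than $34000k^3\ell$ nodes, then $\tau_k>\ell$. \QED

The input here is the same as in Theorem~3 of \citet{ST}. Given samples instead, one can run our algorithm on the output of any graph estimator, such as the polynomial-time estimator of \citet{KKMM} for walk-summable models. This takes no further samples and adds no error probability. Unlike the algorithm of Soh and Tatikonda, ours needs the whole graph and does not work from low-order conditional independence tests alone. The next example shows that such tests cannot avoid an exponential dependence on $\ell$.

\begin{example}
Give a graph $G$ the precision matrix $pI-\Adj(G)$, where $\Adj$ is the adjacency matrix. The conditional covariance given the variables in $S$ is $\sum_{j\ge0}p^{-j-1}\Adj(G-S)^j$. So two variables are conditionally independent exactly when $S$ separates them. The complete graph has no such relation, and it has $\tau_k=p-k-1$ for $p>k$. Now choose a uniformly random $\ell$-set $F$ and keep only the edges that meet $F$. Then $\tau_k\le\ell$, but a test gives a different answer only if $F\subseteq S$. For $|S|\le s$ this has probability at most $(s/p)^\ell$. Distinguishing the two cases with constant advantage therefore takes $\Omega((p/s)^\ell)$ tests of order at most $s$.
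\end{example}

\section{Hardness of Finding Generalized FVSs}
\label{sec:hard}

This section shows that the ratio must grow as a power of $k$. A \emph{label cover} instance is a bipartite graph with a set of left labels, a set of right labels, and a map $\pi_e$ from left labels to right labels for each edge $e$. A labeling $\sigma$ satisfies $e=(u,v)$, with $u$ on the left, if $\pi_e(\sigma(u))=\sigma(v)$. The \emph{value} is the largest fraction of edges that a labeling satisfies. We use the following consequence of the PCP theorem \citep{ALMSS} and the parallel repetition theorem \citep{Raz}, applied to the problem 3SAT-5 of \citet{Fei}.

\begin{proposition}
\label{prop:lc}
There is a constant $\gamma\in(0,1)$ such that, for every fixed $r\ge1$, it is NP-hard to distinguish label cover instances of value $1$ from instances of value at most $\gamma^r$. This holds with $7^r$ left labels, $2^r$ right labels, all left degrees $3^r$, and all right degrees $5^r$.
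\end{proposition}

We may increase $\gamma$ so that $\gamma\ge1/15$. Replace each left vertex by $3^r$ copies, each right vertex by $5^r$ copies, and each edge by all edges between copies of its ends. The value is unchanged: a labeling extends to the copies, and conversely each vertex can take the label of a random copy. We may thus assume that the instance is $15^r$-regular.

\begin{theorem}
\label{thm:hard}
There are constants $\epsilon>0$ and $k_0$ such that the following holds for every fixed $k\ge k_0$. Given a graph $G$ of maximum degree $k+1$ and an integer $\ell$, it is NP-hard to distinguish $\tau_k(G)\le\ell$ from $\tau_k(G)>k^\epsilon\ell$.
\end{theorem}

\noindent\textit{Proof.}
Put
\[
r=\lfloor\log_{105}(k/2)\rfloor,\quad q=7^r,\quad \Delta=15^r,\quad \rho=\lfloor\gamma^{-r/2}/23\rfloor,\quad M=32\rho.
\]
Then $2q\Delta\le k$ and $\Delta\ge\gamma^{-r}\ge529\rho^2$. With $\epsilon=\log(1/\gamma)/(4\log105)$, we have $\rho\ge k^\epsilon$ for all large $k$. Take a $\Delta$-regular instance as above, with $n$ vertices on each side and $n\Delta$ edges. Put $\ell=2nM$.

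\emph{Construction.} For each vertex $v$ of the instance and each of its labels $\alpha$, create a block $B(v,\alpha)$ of $M$ nodes. For each edge $e=(u,v)$ create the following nodes, which we call private to $e$.
\begin{itemize}
\item Two nodes $s_e^1,s_e^2$, and $k+1-q$ further nodes adjacent to exactly these two.
\item For each $i\in\{1,2\}$ and each left label $\alpha$, a gate $h^i_{e,\alpha}$. It is adjacent to $s_e^i$ and to every node of $B(u,\alpha)\cup B(v,\pi_e(\alpha))$.
\end{itemize}
Each $s_e^i$ has degree $k+1$. Gates have degree $2M+1\le\Delta$, and block nodes have degree at most $2q\Delta$. So all nodes other than the $s_e^i$ have degree at most $k$.

\emph{Value $1$.} Let $\sigma$ satisfy every edge, and let $F=\bigcup_vB(v,\sigma(v))$, so that $|F|=\ell$. For each $e=(u,v)$, the two gates $h^i_{e,\sigma(u)}$ have degree one in $G-F$, so they lie on no theta. Deleting these gates leaves maximum degree at most $k$. Hence $F$ is a solution.

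\emph{Value at most $\gamma^r$.} Suppose that $F$ is a solution with $|F|\le\rho\ell$. Let $\Lambda(v)$ be the set of labels $\alpha$ with $|B(v,\alpha)\cap F|\ge M/2$. Then
\[
\sum_v|\Lambda(v)|\le2|F|/M\le4\rho n.
\]
So at most $n/4$ vertices have $|\Lambda(v)|>16\rho=M/2$, and they meet at most $n\Delta/4$ edges. At most $|F|\le64\rho^2n\le n\Delta/4$ edges have a private node in $F$. Call the remaining edges good. At least half of all edges are good.

We claim that each good edge $e=(u,v)$ has a label $\alpha\in\Lambda(u)$ with $\pi_e(\alpha)\in\Lambda(v)$. Suppose not. For each $\alpha\notin\Lambda(u)$ choose $z_\alpha\in B(u,\alpha)\setminus F$. For each of the at most $M/2$ labels $\alpha\in\Lambda(u)$, the set $B(v,\pi_e(\alpha))\setminus F$ has more than $M/2$ nodes, so we can choose distinct nodes $z_\alpha$ from these sets. The $q$ paths
\[
s_e^1,\ h^1_{e,\alpha},\ z_\alpha,\ h^2_{e,\alpha},\ s_e^2
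\]
and the $k+1-q$ private paths of length two form a theta in $G-F$. This contradiction proves the claim.

Give each vertex $v$ an independent uniformly random label from $\Lambda(v)$, or any label if $\Lambda(v)$ is empty. A good edge is satisfied with probability at least $(16\rho)^{-2}$. So the value is at least $1/(512\rho^2)>\gamma^r$, a contradiction. Therefore $\tau_k(G)>\rho\ell\ge k^\epsilon\ell$. \QED

\begin{corollary}
For fixed $k\ge k_0$, the factor $34000k^3$ in Corollary~\ref{cor:ggm} cannot be replaced by $k^\epsilon$ unless $\mathrm{P}=\mathrm{NP}$. This holds even for GGMs of maximum degree $k+1$ whose precision matrix has all eigenvalues in $[1/2,3/2]$.
\end{corollary}

\noindent\textit{Proof.}
For the graph $G$ of Theorem~\ref{thm:hard}, take $\Omega=I-\Adj(G)/(2k+2)$. Its graph is $G$, its eigenvalues lie in $[1/2,3/2]$, and $\Sigma=\Omega^{-1}$ can be computed in polynomial time. \QED

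\section{Conclusion}
\label{sec:conc}

Like the ordinary FVS, the $k$-generalized FVS can be approximated in polynomial time within a factor independent of the dimension. Unless $\mathrm{P}=\mathrm{NP}$, the best factor lies between $k^\epsilon$ and $O(k^3)$ for large $k$. We have not optimized the constants, and the right exponent remains open. Our algorithm relies on every node having the same cost, so it also remains open whether a factor depending only on $k$ is possible with node weights.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(1998)]{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem[Bafna et~al.(1999)]{BBF}
V.~Bafna, P.~Berman, and T.~Fujito. A 2-approximation algorithm for the undirected feedback vertex set problem. \emph{SIAM J. Discrete Math.}, 12(3), 1999.

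\bibitem[Becker and Geiger(1996)]{BG}
A.~Becker and D.~Geiger. Optimization of Pearl's method of conditioning and greedy-like approximation algorithms for the vertex feedback set problem. \emph{Artificial Intelligence}, 83(1), 1996.

\bibitem[Chitnis et~al.(2016)]{CCHPP}
R.~Chitnis, M.~Cygan, M.~Hajiaghayi, M.~Pilipczuk, and M.~Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. \emph{SIAM J. Comput.}, 45(4), 2016.

\bibitem[Chuzhoy et~al.(2012)]{CMVZ}
J.~Chuzhoy, Y.~Makarychev, A.~Vijayaraghavan, and Y.~Zhou. Approximation algorithms and hardness of the $k$-route cut problem. In \emph{SODA}, 2012.

\bibitem[Feige(1998)]{Fei}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem[Fiorini et~al.(2010)]{FJP}
S.~Fiorini, G.~Joret, and U.~Pietropaoli. Hitting diamonds and growing cacti. In \emph{IPCO}, 2010.

\bibitem[Fomin et~al.(2012)]{FLMS}
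F.~V. Fomin, D.~Lokshtanov, N.~Misra, and S.~Saurabh. Planar $\mathcal F$-deletion: approximation, kernelization and optimal FPT algorithms. In \emph{FOCS}, 2012.

\bibitem[Fomin et~al.(2020)]{FLPSZ}
F.~V. Fomin, D.~Lokshtanov, F.~Panolan, S.~Saurabh, and M.~Zehavi. Hitting topological minors is FPT. In \emph{STOC}, 2020. arXiv:1904.02944.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Gupta et~al.(2019)]{GLLMW}
A.~Gupta, E.~Lee, J.~Li, P.~Manurangsi, and M.~W{\l}odarczyk. Losing treewidth by separating subsets. In \emph{SODA}, 2019. arXiv:1804.01366.

\bibitem[Guruganesh et~al.(2015)]{GSS}
G.~Guruganesh, L.~Sanit\`a, and C.~Swamy. Improved region-growing and combinatorial algorithms for $k$-route cut problems. In \emph{SODA}, 2015. arXiv:1410.5105.

\bibitem[Jansen et~al.(2021)]{JKW}
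B.~M.~P. Jansen, J.~J.~H. de~Kroon, and M.~W{\l}odarczyk. Vertex deletion parameterized by elimination distance and even less. In \emph{STOC}, 2021.

\bibitem[Kelner et~al.(2020)]{KKMM}
J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra. Learning some popular Gaussian graphical models without condition number bounds. In \emph{NeurIPS}, 2020. arXiv:1905.01282.

\bibitem[Kim et~al.(2021)]{KLT}
E.~J. Kim, E.~Lee, and D.~M. Thilikos. A constant-factor approximation for weighted bond cover. arXiv:2105.00857, 2021.

\bibitem[Lauritzen(1996)]{Lau}
S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem[Liu et~al.(2012)]{LCAW}
Y.~Liu, V.~Chandrasekaran, A.~Anandkumar, and A.~S. Willsky. Feedback message passing for inference in Gaussian graphical models. \emph{IEEE Trans. Signal Process.}, 60(8), 2012.

\bibitem[Liu and Willsky(2013)]{LW}
Y.~Liu and A.~S. Willsky. Learning Gaussian graphical models with observed or latent FVSs. In \emph{NIPS}, 2013.

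\bibitem[Nutov(2012)]{Nut}
Z.~Nutov. Approximating minimum-cost connectivity problems via uncrossable bifamilies. \emph{ACM Trans. Algorithms}, 9(1), 2012.

\bibitem[Okun and Barak(2003)]{OB}
M.~Okun and A.~Barak. A new approach for approximating node deletion problems. \emph{Inform. Process. Lett.}, 88(5), 2003.

\bibitem[Raz(1998)]{Raz}
R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem[Soh and Tatikonda(2018)]{ST}
D.~W. Soh and S.~Tatikonda. Identifiability in Gaussian graphical models. arXiv:1806.03665, 2018.

\bibitem[W{\l}odarczyk(2025)]{Wlo}
M.~W{\l}odarczyk. Losing treewidth in the presence of weights. In \emph{SODA}, 2025.

\end{thebibliography}
\end{document}
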